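\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{defn}[thm]{Definition}

\title{Edge Lengths of Hamiltonian Paths: An Asymptotic Buratti-Horak-Rosa Theorem and the Edge-Length Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Buratti-Horak-Rosa conjecture} asserts that a list of $n-1$ edge lengths is realized by a Hamiltonian path on $\Z_n$ whenever it satisfies one inequality for each divisor of $n$. We prove this up to $o(n)$ edges, for every such list and regardless of the factorization of $n$. It follows that every integer point of the \emph{edge-length polytope} of circulant TSP is within $\ell_1$-distance $o(n)$ of the edge-length vector of a tour. Both results come from an exact theorem. For every $\eps>0$ there is a $K$ such that the conjecture holds for each list with at least $\eps n$ ones and at least $\eps n$ entries at distance more than $K$ from every fraction $cn/j$ with $1\le j\le K$. The other entries are arbitrary, and the divisor inequalities may be tight.
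\end{abstract}

\section{Introduction}

Place $n$ points evenly around a circle, and measure a chord by the number of steps between its ends. Two lines of research concern the chord lengths of a path or tour through all the points. In the \emph{circulant Traveling Salesman Problem} (circulant TSP), each length has a cost and we want the cheapest combination. The \emph{Buratti-Horak-Rosa conjecture} asks which combinations occur in a path at all. It predicts that the only obstruction is the need to connect the residue classes modulo each divisor of $n$.

Gutekunst \cite{Gut} connected the two through the \emph{edge-length polytope} $EL(n)$ of Gutekunst and Williamson \cite{GW}. He observed that the greedy minimum-cost paths of Bach, Luby, and Goldwasser, which he calls \emph{BLG paths}, are the extremal cases of the conjecture, and he used them to bound the number of vertices of $EL(n)$. In polyhedral terms, BLG paths realize the vertices of the region cut out by the divisor inequalities. The conjecture says that all the other integer points of that region are realized too.

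This is far from automatic. A BLG path uses at most $\log_2n$ distinct lengths, a general list can use about $n/2$, and there is no evident way to average Hamiltonian paths. Our main result is that they can be averaged at a vanishing relative cost. \emph{For every list that satisfies the divisor inequalities, some Hamiltonian path agrees with the list in all but $o(n)$ entries.} To our knowledge, this is the first such result that covers all lists and all factorizations of $n$. It also shows that every integer point of $EL(n)$ is within $o(n)$ of the vector of a single tour.

We deduce this from an exact theorem. The conjecture holds for a list if a fixed positive proportion of its entries equal 1, and a fixed positive proportion avoid an explicit set of boundedly many lengths, namely those very close to a fraction of $n$ with small denominator. The lengths need not be coprime to $n$, their number is unrestricted, and the divisor inequalities may hold with equality. We do not prove the full conjecture, and our argument gives no explicit rate for the $o(n)$ term.

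\subsection{Outline}

Section \ref{sec:bg} gives background, and Section \ref{sec:res} states our results. Section \ref{sec:local} builds local modifications that trade edges of length 1 for prescribed edges inside any cycle. Section \ref{sec:pack} shows how to fit many of them into $\Z_n$ at once. Section \ref{sec:slack} treats lists that satisfy the divisor inequalities with room to spare, and Section \ref{sec:tight} treats tight and nearly tight inequalities.

\section{Background and Notation}\label{sec:bg}

\subsection{The Buratti-Horak-Rosa Conjecture}

In a finite abelian group, a \emph{length} is a nonzero element up to sign, and the edge $\{x,y\}$ has length $\pm(x-y)$. We identify the lengths of $\Z_n$ with $1,\dots,\lfloor n/2\rfloor$. A \emph{list} is a multiset of lengths. We also view it as a vector $t$, where $t_b$ is the multiplicity of $b$. We write $e_b$ for a unit vector, $t(H)$ for the number of entries in a subgroup $H$, and $[u,v]$ for the integers from $u$ to $v$. A sum of sets is \emph{direct} if each of its elements has only one representation.

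A list is \emph{realizable} if it is the list of lengths of a Hamiltonian path. Such a path must connect the cosets of each subgroup, so it satisfies the \emph{divisor inequalities}
\begin{equation}\label{eq:div}
t(H)\le n-\frac{n}{|H|}\qquad\text{for every subgroup }H\text{ of }\Z_n.
\end{equation}
A list is \emph{admissible} if it has $n-1$ entries and satisfies \eqref{eq:div}.

\begin{conj}[Buratti-Horak-Rosa \cite{HR,PP}]\label{conj}
Every admissible list is realizable.
\end{conj}

McKay and Peters \cite{MP} verified the conjecture for $n\le37$. It holds for lists with two distinct lengths \cite{DJ,HR}, and for various other small or structured sets of lengths \cite{AO,CD,CO,OPPS1,OPPS2,PP}. The earlier results closest to ours concern lists with many ones. Horak and Rosa \cite{HR} showed that any list becomes realizable when enough ones are added, and Ollis, Pasotti, Pellegrini, and Schmitt \cite{OPPS2} gave an explicit bound in terms of the lengths present. A\u{g}\i rseven and Ollis \cite{AO} showed that $x+y$ ones suffice when the only other lengths are $x$ and $y$. In contrast, we need only an arbitrarily small fixed proportion of ones, however large and numerous the other lengths are.

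Merely assuming that $n$ is large does not weaken Conjecture \ref{conj}. Take an admissible list for $\Z_q$ and add $q(s-1)$ copies of $q$. The result is admissible for $\Z_{qs}$, and any realization of it projects to a realization of the original list.

\subsection{BLG Paths}

We use the following form of the copy-and-translate construction of Bach, Luby, and Goldwasser (see \cite{GLS,Gut}).

\begin{lem}[Lifting]\label{lem:lift}
Let $H$ be a subgroup of a finite abelian group $G$. Let $c_1,\dots,c_s$ be a path in $G/H$, with each edge labelled by a length of $G$ that reduces to its length. Let $P_1,\dots,P_s$ be disjoint paths in $G$, each covering a union of cosets of $H$, with both ends of $P_i$ in $c_i$. Then a single path covers the same vertices, and its list consists of the labels and the lists of the $P_i$. It may start at any vertex of $c_1$.
\end{lem}

\begin{proof}
Translating $P_i$ by an element of $H$ preserves its vertex set and its list. Translate the paths in turn, so that each starts where the preceding labelled edge arrives.
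\end{proof}

Take a chain $0=H_0<H_1<\dots<H_\ell=H$ with $H_i=\langle H_{i-1},a_i\rangle$. Repeatedly lifting the path $0,a_i,2a_i,\dots$ of $H_i/H_{i-1}$ gives a Hamiltonian path of $H$, which we call a \emph{BLG path}. Its list is the \emph{BLG vector} $v$ with
\[v_{a_i}=\frac{|H|}{|H_{i-1}|}-\frac{|H|}{|H_i|}.\]
We call $a_\ell$ the \emph{last length} of $v$. The trivial group has BLG vector $0$.

\begin{lem}[Detour]\label{lem:detour}
Let $v$ be a BLG vector of a subgroup $H\ne0$ with last length $a$, and let $b\notin H$. Then $H\cup(H+b)$ has a Hamiltonian path with both ends in $H$ and with list $2v-e_a+2e_b$.
\end{lem}

\begin{proof}
Modulo $H_{\ell-1}$, the element $a$ has some order $s\ge2$. Lift the path
\[0,\ b,\ b-a,\ \dots,\ b-(s-1)a,\ a,\ 2a,\ \dots,\ (s-1)a\]
using the BLG path of $H_{\ell-1}$.
\end{proof}

Let $P(h)$ be the polytope of nonnegative real vectors that satisfy the divisor inequalities for $\Z_h$. For a set $B$ of lengths, the edges with lengths in $B$ have rank $h-h/|\langle B\rangle|$ in the graphic matroid. So $P(h)$ is a polymatroid. Edmonds \cite{Ed} showed that the vertices of a polymatroid are the greedy vectors of ordered subsets of its ground set. Here this reads as follows.

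\begin{prop}\label{prop:ed}
Every vertex of $P(h)$ has the form $(h/|H|)v$, where $v$ is a BLG vector of a subgroup $H$ of $\Z_h$.
\end{prop}

\section{Realizable Lists and the Edge-Length Polytope $EL(n)$}\label{sec:res}

Call a length $b$ of $\Z_n$ \emph{$K$-major} if $|b-cn/j|\le K$ for some integers $c,j$ with $1\le j\le K$, and \emph{$K$-minor} otherwise. At most $K^2(2K+1)$ lengths are $K$-major, whatever the value of $n$.

\begin{thm}\label{thm:exact}
For every $\eps>0$ there is an integer $K$ such that, for every $n$, each admissible list with at least $\eps n$ ones and at least $\eps n$ $K$-minor entries is realizable.
\end{thm}

The hypothesis forces $n>2K$. Multiplication by a unit of $\Z_n$ preserves admissibility and realizability. So the theorem applies whenever some length coprime to $n$ occurs at least $\eps n$ times, and at least $\eps n$ entries remain after deleting all copies of any $K^2(2K+1)$ lengths.

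\begin{thm}[Asymptotic Buratti-Horak-Rosa]\label{thm:asym}
Let $\eps>0$ and let $n$ be sufficiently large in terms of $\eps$. Every list of at most $(1-\eps)n$ lengths that satisfies \eqref{eq:div} is contained in the list of a Hamiltonian path. In particular, every admissible list agrees with a realizable list in all but $o(n)$ entries.
\end{thm}

\begin{proof}
Take $K$ from Theorem \ref{thm:exact} for $\eps/3$. The number of units of $\Z_n$ tends to infinity, so some unit $c$ is $K$-minor. Extend the list to $n-1$ entries by adding ones and copies of $c$ in nearly equal numbers. Units lie in no proper subgroup, so the result is admissible and Theorem \ref{thm:exact} applies.
\end{proof}

The polytope $EL(n)$ is the convex hull of the lists of Hamiltonian cycles on $\Z_n$. Some of its integer points are not lists of cycles. For example, when $n\ge5$ is prime it contains $(n-1)e_1+e_2$, although $n-1$ edges of length 1 force the last edge to have length 1. Such points are never far from the list of a cycle.

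\begin{cor}
Every integer point of $EL(n)$ is within $\ell_1$-distance $o(n)$ of the list of a Hamiltonian cycle, uniformly as $n\to\infty$.
\end{cor}

\begin{proof}
A Hamiltonian cycle leaves every coset of a proper subgroup, so points of $EL(n)$ satisfy \eqref{eq:div} for $H\ne\Z_n$. Delete $\lceil\eps n\rceil$ entries, apply Theorem \ref{thm:asym}, and close the path.
\end{proof}

The rest of the paper proves Theorem \ref{thm:exact}. We start with a path made almost entirely of edges of length 1, and convert it one bounded piece at a time. The main point is that each conversion can be done with a list fixed in advance, no matter how the rest of the path is connected. This turns the problem into one of packing translates of small sets.

\section{Local Modifications}\label{sec:local}

For $U\subseteq\Z_n$, let $E(U)$ be the set of edges $\{x,x+1\}$ with $x\in U$.

\begin{defn}
The set $U$ {\bf accepts} a list $M$ if, in every cycle containing $E(U)$, these edges can be replaced to give a cycle on the same vertices, so that the replacement edges have list $M$ apart from the number of ones.
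\end{defn}

Acceptance is invariant under translation, and disjoint sets can be processed one after another. We need not track the ones, since the total number of edges determines their number. We also need not check for repeated edges, since a connected 2-regular multigraph on at least three vertices has none. To modify a path, we close it with an auxiliary edge, leave that edge untouched, and delete it at the end.

\subsection{Cuts and Links}

A \emph{row} is a path $x,x+1,\dots,x+s$, read from left to right. A \emph{cut} between two rows takes a subpath $x,\dots,x+r$ of one and a subpath $y,\dots,y+r$ of the other, where $r\ge1$. It deletes their edges and interior vertices, and adds the \emph{rungs} $\{x,y\}$ and $\{x+r,y+r\}$. One cut may disconnect a cycle, but two cuts can always be arranged not to. This is a small case of the theory of interlacement (see Traldi \cite{Tr}), and we prove it directly.

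\begin{lem}\label{lem:switch}
Let a cycle contain edge-disjoint rows $Z_0,Z_1,Z_2$. Make one cut between $Z_0$ and $Z_1$ and one between $Z_0$ and $Z_2$, on edge-disjoint parts of $Z_0$. For one of the two orders of the cuts along $Z_0$, the result is a single cycle wherever the cuts are placed.
\end{lem}

\begin{proof}
The number of resulting cycles depends only on the cyclic order and the directions of the four deleted subpaths. It therefore depends only on the order of the cuts along $Z_0$. We may subdivide edges, so that part of $Z_0$ remains on each side after the cut with $Z_1$ is made.

Suppose the cycle traverses $Z_0$ and $Z_1$ in the same direction. Then this cut leaves one cycle, which traverses the two remaining parts of $Z_0$ in opposite directions. One part agrees in direction with $Z_2$, and cutting there again leaves one cycle.

Otherwise the first cut leaves two cycles, with one part of $Z_0$ in each. Cutting between $Z_2$ and the part in the other cycle merges them.
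\end{proof}

A cut uses the same length twice, so we need a variant for lengths that occur only once. Fix a positive integer $D$ and put $m=2D+3$. A \emph{link} with \emph{offset} $\beta$ is either a \emph{pair} $\{\beta,\beta\}$ or a \emph{quadruple}
\[\{\beta,\ \beta-i,\ \beta+j,\ \beta+j-i\},\qquad 1\le i,j\le D.\]
Suppose a cut has right rung $\{x,y\}$ with $y=x+\beta$, and the next $D$ edges to the right of both $x$ and $y$ are intact. Then the cycle contains the path $y+j,\dots,y,x,\dots,x+i$. We may replace it by
\begin{equation}\label{eq:quad}
y+j,\ \ x,x+1,\dots,x+i-1,\ \ y+j-1,y+j-2,\dots,y,\ \ x+i.
\end{equation}
Together with the left rung, this uses the quadruple. So a cut followed by $D$ intact edges on each row can insert any link with the correct offset.

\begin{lem}\label{lem:two}
\begin{enumerate}
\item[(a)] If $2\le b,b'\le n/2-1$, then $\{0,b,-b'\}+\{0,1\}$ accepts $\{b,b,b',b'\}$.
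\item[(b)] If two links have offsets $2m\le\beta\le n/2$ and $2m\le\beta'\le n/2-2m$, then the set $U=\{0,\beta,-\beta'\}+[0,m]$ accepts their union. We can also insert the same links while dropping exactly two nonconsecutive vertices from the cycle, each with both incident edges in $E(U)$.
\end{enumerate}
\end{lem}

\begin{proof}
In both parts the three rows are edge-disjoint, and we apply Lemma \ref{lem:switch} with $Z_0$ the row at $0$. In (a), cut single edges at positions $0$ and $1$. In (b), cut single edges at positions $0$ and $D+2$, and then use \eqref{eq:quad} as needed. To drop two vertices, let the cut with offset $\beta$ delete two edges of each of its rows.
\end{proof}

A small number of unpaired lengths will be built into the initial path. The nested construction used here goes back to Horak and Rosa \cite{HR}.

\begin{lem}\label{lem:start}
Let $n\ge4$ and $n'\in\{n-1,n\}$. Let $M$ consist of distinct lengths other than 1, together with at most one further pair $\{b,b\}$ with $2\le b\le n/2-3$. Then some path on $[0,n'-1]$ has list $M$ together with ones.
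\end{lem}

\begin{proof}
Let the distinct lengths be $b_1>b_2>\cdots$. Starting from $0,1,\dots,n'-1$, reverse the first $b_1$ vertices, then the first $b_2$, and so on. Before the $i$th reversal, the first $b_i+1$ vertices are consecutive integers in monotone order. So that reversal replaces an edge of length 1 by one of length $b_i$. The path is unchanged from $d=\lfloor n/2\rfloor$ onward. Reversing its segment $d+1,\dots,d+b$ inserts the pair.
\end{proof}

\subsection{Tiles}

The sets in Lemma \ref{lem:two} leave a constant fraction of their edges at length 1. We now build larger sets that can convert almost all of their edges. Fix an even integer $w\ge2$ and put $R=2w$.

\begin{defn}
A {\bf skeleton} is a set $S\subseteq\Z_n$ with one or two marked {\bf roots}, together with two partitions of $S$ into parts of size $2R+1$ that each contain one root.
\begin{itemize}
\item Each part of the first partition carries a Hamiltonian path from its root, called a {\bf spine}. Each spine edge is assigned a link whose offset is the length of that edge.
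\item Each part of the second partition carries $w$ Hamiltonian paths from its root to a common endpoint, called {\bf columns}.
\end{itemize}
The list of the skeleton consists of its links and the lengths in its columns.
\end{defn}

The simplest skeleton is a \emph{chain}: one path with $2R$ edges, used as the spine and as every column, with pairs as links. It uses $w+2$ copies of the length of each edge.

Let $\Sigma$ be a path starting at $0$; we use the same letter for its vertex set. To \emph{thicken} a path $s_0,\dots,s_{2R}$ by $\Sigma$, keep $s_0$, then traverse $s_1+\Sigma$ forward, $s_2+\Sigma$ backward, $s_3+\Sigma$ forward, and so on. The connecting edges have the lengths of the original path, and the ends are still $s_0$ and $s_{2R}$.

\begin{lem}\label{lem:tile}
Let $S$ be a skeleton, let $W\ge w$, and let $Q$ be a Hamiltonian path of $\Sigma+[0,W-w]$ starting at $0$. Suppose that the sum
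\[T=S+\Sigma+[-m,W+m]\]
is direct. Then $T$ accepts the list of $S$ together with, for each non-root point of $S$, one copy of the list of $Q$ and $w+1$ copies of the list of $\Sigma$.
\end{lem}

We call such a set $T$ a \emph{tile}.

\begin{proof}
We first remove most vertices of the tile from the cycle. Thicken a spine by $\Sigma$, and assign pairs as links to the edges that come from $\Sigma$. This gives a path $z_0,\dots,z_{2q}$ from a root. For $i=q,q-1,\dots,1$, make two cuts:
\begin{itemize}
\item a cut on $z_{2i-1}+[0,W+1]$ and $z_{2i}+[0,W+1]$;
\item a cut on $z_{2i-1}+I$ and $z_{2i-2}+I$, where $I$ is $[-D-1,-D]$ or $[W+D+1,W+D+2]$.
\end{itemize}
Before step $i$, the rows at $z_{2i-1}$ and $z_{2i-2}$ are untouched, and so is $z_{2i}+[0,W+1]$. By Lemma \ref{lem:switch}, one choice of $I$ leaves a single cycle. Treat each spine in this way. Every right rung is then followed by $D$ intact edges on both rows, and these stretches are edge-disjoint. So \eqref{eq:quad} inserts all the quadruples. The vertices removed are exactly those of $s+\Sigma+[1,W]$ for the non-roots $s$.

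We now restore these vertices. For each root $r$, the row $r+[1,W]$ is intact. Thicken the first $w-1$ columns at $r$ by $\Sigma$ and the last by $Q$, and translate the $u$th column by $u$. Traverse the odd columns away from the root and the even columns toward it, joining consecutive columns by edges of length 1. This leads from $r+1$ to $r+w$, and we continue along the row to $r+W$. Substitute this path for $r+[1,W]$. These substitutions restore each removed vertex once and use the stated lengths.
\end{proof}

\section{Intermezzo: Packing Translates}\label{sec:pack}

From now on $n\to\infty$ along a sequence, and \emph{bounded} means bounded independently of $n$. A \emph{cell} is a set $C\subseteq\Z_n$ of bounded size that has $(1-o(1))n/|C|$ pairwise disjoint translates. A family of sets $S$, with repetition allowed, is \emph{spread} if
\[\max_{x\ne0}\ \#\{S:x\in S-S\}=o(n).\]
Our cells come from the following standard Rokhlin-type argument (compare \cite{OW}).

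\begin{lem}\label{lem:cell}
Let $A$ be a finitely generated abelian group, and let $C$ be a set of coset representatives for a subgroup $\Gamma$ of finite index. Let $\phi_n:A\to\Z_n$ be surjective homomorphisms such that each nonzero element of $A$ has nonzero image for all large $n$. Then $\phi_n(C)$ is a cell.
\end{lem}

\begin{proof}
Let $\pi:A\to\Z^r$ be the quotient by the torsion subgroup $A_0$. For large $n$, the kernel of $\phi_n$ is torsion-free. Its image under $\pi$ is then a lattice of covolume $n/|A_0|$, whose shortest nonzero vector has norm tending to infinity. Let $V$ be the open Voronoi region of this lattice at $0$. The map $\phi_n$ is injective on $\pi^{-1}(V)$. Since $V$ is convex and contains a ball of radius tending to infinity, only an $o(1)$ fraction of its volume is within bounded distance of its boundary. So the $\Gamma$-translates of $C$ inside $\pi^{-1}(V)$ cover $(1-o(1))n$ elements.
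\end{proof}

We also use Kahn's fractional form of the Frankl-R\"odl-Pippenger theorem.

\begin{thm}[Kahn \cite{Ka}]\label{thm:kahn}
For every $\ell$ and $\eta>0$ there is a $\xi>0$ with the following property. Give nonnegative weights to the edges of a hypergraph whose edges have size at most $\ell$. Suppose the edges containing any one vertex have total weight at most $1$, and those containing any two given vertices have total weight at most $\xi$. Then there is a matching of size at least $1-\eta$ times the total weight.
\end{thm}

\begin{lem}\label{lem:pack}
Fix $0<\zeta<1/2$ and positive integers $u,s$, and put $\delta=\zeta^u/(4u^2)$. Let $C_1,\dots,C_s$ be cells. Suppose we are given:
\begin{itemize}
\item a family $\mathcal T$ of direct sums $T=S_T+C_{i(T)}$ of bounded size, with the sets $S_T$ spread and with $\sum_T|T|\le(1-2\zeta)n$;
\item a family $\mathcal U$ of at most $\delta n$ sets, each of size at most $u$;
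\item a set $B$ of size $o(n)$.
\end{itemize}
Then for large $n$, the members of $\mathcal T$ and $\mathcal U$ have pairwise disjoint translates that avoid $B$.
\end{lem}

\begin{proof}
Let $\ell\ge u$ bound the sizes of the members of $\mathcal T$. Fix $\eta>0$ small in terms of $\zeta$ and $\ell$.

\emph{Step 1: blocks.} Let $\Delta$ consist of $0$ and the elements of all the sets $\pm C_i$. The $r$-fold sumset satisfies $|r\Delta|\le(r+1)^{|\Delta|}$, so some bounded $r$ has $|(r+1)\Delta|\le(1+\eta)|(r-1)\Delta|$. Following Calinescu, Karloff, and Rabani \cite{CKR}, order $\Z_n$ at random and assign each $x$ to the first element of $x+r\Delta$. If the first element of $x+(r+1)\Delta$ lies in $x+(r-1)\Delta$, then all of $x+\Delta$ is assigned to it. This has probability at least $1-\eta$. We can therefore fix a partition of $\Z_n$ into \emph{blocks} of bounded size such that all but $\eta n$ points $x$ are \emph{interior}, meaning that $x+\Delta$ lies in one block.

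\emph{Step 2: random cells.} Let $Y_i$ be a set of $(1-o(1))n/|C_i|$ points for which $Y_i+C_i$ is direct, and put
\[p_i=\frac{\zeta}{s}+\frac1n\sum_{T:\,i(T)=i}|T|,\qquad q_i=\frac{p_i|Y_i|}{n}.\]
Independently for each block, \emph{reserve} it with probability $\zeta$, give it type $i$ with probability $p_i$, and otherwise leave it unused. For each block of type $i$, take an independent uniformly random translate of $Y_i$, and put into $X_i$ the interior points of the block that lie in this translate. An interior point lies in $X_i$ with probability $q_i$, which is bounded away from $0$. The sets $x+C_i$ with $x\in X_i$ are pairwise disjoint and miss the reserved blocks.

With probability $1-o(1)$, every set $U$ of size at most $\ell$ has at least $\zeta^{|U|}n/2$ shifts that place it inside the reserved blocks. Indeed, the expected number of such shifts is at least $\zeta^{|U|}n$, and each block affects it by a bounded amount. The bounded differences inequality \cite{McD} and a union bound over $O(n^\ell)$ sets give the claim.

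\emph{Step 3: placing most of $\mathcal T$.} Call $(T,z)\in\mathcal T\times\Z_n$ \emph{proper} if the points of $z+S_T$ are interior and lie in distinct blocks. There are $O(n)$ pairs of points that share a block. By spreadness, each lies in $z+S_T$ for only $o(n)$ choices of $(T,z)$. So at most $(\ell\eta+o(1))n^2$ choices are improper.

Form a hypergraph on $\mathcal T\cup X_1\cup\dots\cup X_s$. For each proper $(T,z)$ with $z+S_T\subseteq X_i$, where $i=i(T)$, include the edge $\{T\}\cup(z+S_T)$ with weight
\[\frac{1-\eta}{n\,q_i^{|S_T|}}=O(1/n).\]
The expected total weight is at least $|\mathcal T|-(\ell+2)\eta n$. By spreadness, the edges containing any two given vertices have total weight $o(1)$.

The weight at a vertex $T$ has mean at most $1-\eta$. Its variance is $O(1/n)$, since each block affects boundedly many terms. Next, condition on a choice in the block of $x$ that puts $x$ in $X_i$. The weight at $x$ then has mean at most
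\[(1-\eta)\sum_{T:\,i(T)=i}\frac{|S_T|}{nq_i}\le1-\eta+o(1).\]
It is a sum of $O(n)$ terms of size $O(1/n)$, and by spreadness each other block affects $o(n)$ of them. So its variance is $o(1)$.

By Chebyshev's inequality, each vertex has weight above 1 with probability $o(1)$. The weight at a vertex is always bounded, so deleting all edges at such vertices loses $o(n)$ weight in expectation. The remaining weight never exceeds $|\mathcal T|$. By Markov's inequality, we can fix an outcome in which it is at least $|\mathcal T|-2(\ell+3)\eta n$ and the claim of Step 2 holds. Apply Theorem \ref{thm:kahn}, and discard the $o(n)$ resulting translates that meet $B$. This places all but $(2\ell+8)\eta n$ members of $\mathcal T$ outside the reserved blocks.

\emph{Step 4: the rest.} Place the remaining members of $\mathcal T$ greedily in the reserved blocks. Each point that is occupied or in $B$ rules out at most $\ell$ shifts, so this succeeds when $\eta$ is small. Then place $\mathcal U$ in the same way. At most $u^2\delta n+u\ell(2\ell+8)\eta n+o(n)<\zeta^un/2$ shifts are ruled out at each step.
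\end{proof}

\section{Lists with Slack}\label{sec:slack}

We now treat lists that are far from tight in \eqref{eq:div}. For use in Section \ref{sec:tight}, we let the path omit a few vertices.

\begin{prop}\label{prop:slack}
Fix $0<\eps<1$. For each $n$ in an infinite sequence, let $L$ be a list of $n-1-k$ lengths with vector $t$, where $0\le k=o(n)$. Suppose that
\begin{enumerate}
\item[(i)] $L$ has at least $\eps n$ ones and at least $\eps n$ $K_n$-minor entries, where $K_n\to\infty$;
\item[(ii)] $t(H)\le(1-\eps)(n-n/|H|)$ for every proper subgroup $H$.
\end{enumerate}
Then for infinitely many of these $n$, some path in $\Z_n$ has list $L$ and omits no two consecutive vertices.
\end{prop}

The proof occupies this section.

\subsection{Sorting the Lengths}

Order the lengths as $b_1,b_2,\dots$ by decreasing multiplicity. By a diagonal argument, pass to a subsequence on which the following hold.
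\begin{itemize}
\item Each ratio $t_{b_i}/n$ has a limit $\mu_i$, and the length 1 has a fixed index. Call $b_i$ \emph{frequent} if $\mu_i>0$.
\item Each $b_i$ is either \emph{rational}, meaning that $b_i=\theta n+\rho$ for fixed rationals $\theta,\rho$ and all large $n$, or \emph{irrational}, meaning that for each fixed $K$ it is eventually $K$-minor. A rational length with $\rho=0$ has bounded order, and we call it \emph{torsion}.
\item The number of distinct lengths in $L$ is $(\kappa+o(1))n$ for some $\kappa\ge0$.
\end{itemize}
Choose $J\to\infty$ with $J=o(n)$, so slowly that $b_1,\dots,b_J$ account for $(\sum_i\mu_i+o(1))n$ entries. Call the other lengths \emph{rare}. Each occurs at most $n/J=o(n)$ times. Together they account for $(\mu_*+o(1))n$ entries, where $\mu_*=1-\sum_i\mu_i\ge\kappa$. If $\mu_*=0$, then (i) implies that some frequent length is irrational, and we fix one such length $c$.

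Put $\zeta=\eps^2/4$. Take $D$ large in terms of $\kappa$ if $\kappa>0$, and $D=1$ otherwise. Let $\delta$ be given by Lemma \ref{lem:pack} with $u=3(m+1)$, and fix a sufficiently small $\gamma\in(0,\delta/10)$.

We set aside from $L$ a \emph{stock} of $\lfloor\gamma n\rfloor$ disjoint links with offsets between $2m$ and $n/2-2m$. If $\mu_*=0$, use pairs of $c$. If $\kappa=0<\mu_*$, use pairs of rare lengths. If $\kappa>0$, use quadruples of rare lengths, chosen as follows. While $\kappa n/2$ distinct rare lengths in the required range are unused, some $D$ consecutive integers contain at least $\kappa D/2$ of them. For large $D$, two different pairs among these have the same sum. This gives $z_1<z_2<z_3<z_4$ with $z_1+z_4=z_2+z_3$, which is a quadruple with offset $z_2$. These quadruples have distinct offsets. In each case we take $\gamma$ small enough that the stock uses less than half of the entries from which it is drawn.

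\begin{lem}\label{lem:rare}
Suppose $\mu_*>0$. Fix an even $w\ge4/\gamma$, and let $Z\subseteq\Z_n$ have bounded size. There is a spread family of skeletons whose lists are disjoint and consist of all but $o(n)$ of the rare entries outside the stock, together with at most $\gamma n/4$ stock links. No two points of one skeleton differ by an element of $Z$.
\end{lem}

\begin{proof}
Fix $\xi>0$ and choose skeletons greedily. Call a difference \emph{forbidden} if it lies in $\pm Z\cup\{0\}$ or already occurs in $\xi n$ chosen skeletons. The number of forbidden differences stays bounded. We show that, for large $n$, we can avoid them as long as $\xi n$ rare entries remain. Letting $\xi$ tend to $0$ slowly then gives the result.

Suppose first that $\xi n/2$ remaining entries belong to lengths with at least $w+2$ remaining copies. The number of such lengths tends to infinity, because they are rare. We can therefore build a chain one point at a time, using a new length at each step and avoiding all forbidden differences.

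Otherwise linearly many distinct lengths remain, so $\kappa>0$. Let $B$ be the set of remaining rare lengths and $B'$ the set of offsets of unused stock links, both viewed as symmetric subsets of $\Z_n$. Both have density bounded below. For independent uniform $x,x',y,y'\in\Z_n$, consider the event
\begin{equation}\label{eq:four}
x-y\in B,\qquad x'-y'\in B,\qquad x-x'\in B',\qquad y-y'\in B'.
\end{equation}
Given $x$ and $y'$, the conditions on $y$ and on $x'$ are independent. They are equally likely, by the substitution $x'=x+y'-y$. By Cauchy-Schwarz, \eqref{eq:four} has probability at least $(|B||B'|/n^2)^2$.

Now sample tuples $X,Y'$ of $R+1$ points each and tuples $X',Y$ of $R$ points each, with all points independent and uniform. Apply Jensen's inequality once for each tuple, as in the argument of Erd\H{o}s \cite{Er}. It shows that, with probability bounded below, \eqref{eq:four} holds for all $x\in X$, $x'\in X'$, $y\in Y$, $y'\in Y'$. A forbidden difference, or two pairs of points with the same length, occurs with probability $O(1/n)$. So we can fix such tuples with neither defect.

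Take one root in $X$ and one in $Y'$. The spines are alternating paths on $X\cup X'$ and on $Y'\cup Y$, with stock links. The columns on $X\cup Y$ are
\[x_0,\ y_{2i},\ x_1,\ y_{2i+1},\ \dots,\ y_{2i+R-1},\ x_R\qquad(1\le i\le w),\]
where $x_0$ is the root and the indices of $y$ are taken modulo $R=2w$. They are edge-disjoint, so no length is used twice. The columns on $Y'\cup X'$ are built in the same way. This skeleton uses one stock link for every $w$ other entries, so at most $n/w\le\gamma n/4$ stock links are ever used.
\end{proof}

\subsection{Choosing the Tiles}

Choose a finite set $F$ of frequent lengths such that the frequent lengths outside $F$ have $\sum\mu_i<\gamma/10$. Include $1$, and include $c$ if $\mu_*=0$. We merge all rare lengths into a single coordinate $*$, which we count as non-torsion. For $b\in F\cup\{*\}$ with $b\ne1$, let $\nu_b$ be the limit of $1/n$ times the number of its entries outside the stock. Choose $\nu_1$ so that the coordinates of $\nu$ sum to 1. Then $\nu_1\ge\eps$.

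The torsion lengths in $F$ generate a subgroup of some fixed order $h$. By (ii), the torsion part of $h\nu/(1-\eps)$ lies in $P(h)$. By Proposition \ref{prop:ed}, the torsion part of $\nu$ is a convex combination $\sum_p\lambda_pv_p/|G_p|$ with all $\lambda_p>0$. Here $v_p$ is a BLG vector of a subgroup $G_p$ and uses only lengths in $F$. We may take $G_0=0$ and $\lambda_0\ge\eps$. Summing coordinates shows that the non-torsion coordinates of $\nu$ have sum $\sigma=\sum_p\lambda_p/|G_p|$. Therefore
\begin{equation}\label{eq:mix}
\nu=\sum_{p,b}\omega_{p,b}\,\frac{v_p+e_b}{|G_p|},\qquad\omega_{p,b}=\frac{\lambda_p\nu_b}{\sigma},
\end{equation}
where $b$ runs over the non-torsion coordinates with $\nu_b>0$. The $\omega_{p,b}$ sum to 1, and $\omega_{0,1}\ge\eps^2=4\zeta$.

Each term of \eqref{eq:mix} describes BLG paths on cosets of $G_p$, joined by edges of length $b$. The term $(0,1)$ consists only of ones and needs no tile. For each other term we build tiles by Lemma \ref{lem:tile}.

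\begin{enumerate}
\item If $b=*$, take a skeleton from Lemma \ref{lem:rare}. Let $W=w$, and let $\Sigma=Q$ be the BLG path with vector $v_p$.
\item If $b$ is irrational, do the same with the chain $0,b,\dots,2Rb$ as the skeleton.
\item If $b=\theta n+\rho$ is rational, choose its sign so that $\rho>0$. Let $j$ be the denominator of $\theta|G_p|$. Then $jb\equiv i\pmod{G_p}$ for the positive integer $i=j\rho$. Take $W=w-1+i\ell$ with $\ell$ large. In $\Z_n/G_p$ we have an equality of direct sums
\[\{0,b,\dots,(j-1)b\}+[0,i\ell-1]=[0,i-1]+\{0,b,\dots,(j\ell-1)b\}.\]
The right side consists of $i$ progressions with difference $b$. Traverse them in alternating directions, joined by $i-1$ edges of length 1. Lift this path with Lemma \ref{lem:lift} and the BLG path for $v_p$ to get $Q$. Lift $0,b,\dots,(j-1)b$ in the same way to get $\Sigma$. Take the skeleton from Lemma \ref{lem:rare} if $\mu_*>0$, and take the chain $0,c,\dots,2Rc$ otherwise.
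\end{enumerate}

We check that these tiles fit Lemma \ref{lem:pack}. Let $A$ be the group generated by $1$, $G_p$, and, in case 3, $b$, subject to the relations that hold for all large $n$. Each element has the form $\theta'n+\rho'$ with fixed rationals, so it is either eventually zero or eventually nonzero in $\Z_n$. The set $\Sigma$ represents the cosets of $\langle1\rangle$ in $A$. Hence $C=\Sigma+[-m,W+m]$ represents the cosets of $\langle W+2m+1\rangle$, and it is a cell by Lemma \ref{lem:cell}. In Lemma \ref{lem:rare} we take $Z$ to be the union of the sets $C-C$. Tiles with those skeletons are then direct sums $S+C$ with the sets $S$ spread.

The other skeletons are chains with an irrational step. Such a step satisfies no relation with $A$, so adjoining it gives $A\oplus\Z$. Lemma \ref{lem:cell} applied to this group shows that the whole tile is a cell. For these tiles we take $S_T=\{0\}$.

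It remains to count. Put $\eta=\gamma/10$, and choose $\eta'>0$ smaller than $\eta\nu_b/2$ for every positive $\nu_b$. Take $w$ large, and then $\ell$ large. Roots form a $1/(2R+1)$ fraction of a skeleton, and $m$ is fixed. In case 3, the number of entries outside the copies of $Q$ does not depend on $\ell$. So, ignoring ones and stock links, a tile $T$ for the term $(p,b)$ accepts a list within $\ell_1$-distance $\eta'|T|$ of
\[|T|\,\frac{v_p+e_b}{|G_p|}.\]

For each $(p,b)\ne(0,1)$, take tiles of total size $(1-\eta)\omega_{p,b}n+O(1)$. By \eqref{eq:mix} and the choice of $\eta'$, there are enough entries of each length in $F\setminus\{1\}$, and enough skeletons from Lemma \ref{lem:rare}. At most $2\eta n$ entries outside the stock in the coordinates $(F\setminus\{1\})\cup\{*\}$ are left unused. Turn every unused skeleton from Lemma \ref{lem:rare} into a tile for $(0,*)$. This adds at most $3\eta n$ to the total size. The resulting family $\mathcal T$ has total size at most $(1-2\zeta)n$.

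\subsection{Using the Remaining Entries}

Let $L'$ consist of the entries of $L$ other than ones that lie neither in a tile nor in the stock. Then $|L'|\le(\gamma/10+2\eta+o(1))n\le\gamma n/2$. Moreover, $L'$ has only $o(n)$ distinct lengths, since $J=o(n)$ and only $o(n)$ of its entries are rare. At least $3\gamma n/4-1$ stock links are unused. We form a family $\mathcal U$ of sets from Lemma \ref{lem:two} in four steps.
\begin{enumerate}
\item Form as many pairs as possible from the entries of $L'$ greater than $n/2-3$. Combine each with a stock link, using Lemma \ref{lem:two}(b).
\item Use $2\lfloor k/2\rfloor$ further stock links to form $\lfloor k/2\rfloor$ sets that each drop two vertices.
\item Combine the remaining stock links two at a time. If one is left over, add its entries to $L'$.
\item Form as many pairs as possible from the rest of $L'$, and combine them two at a time using Lemma \ref{lem:two}(a).
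\end{enumerate}
Then $|\mathcal U|\le2\gamma n\le\delta n$. What remains is a set of $o(n)$ distinct lengths and at most one pair, whose length is at most $n/2-3$. Realize these by Lemma \ref{lem:start}, with $n'=n$ if $k$ is even and $n'=n-1$ if $k$ is odd.

Let $B$ be the set of $x$ for which $\{x,x+1\}$ is not in this initial path. Then $|B|=o(n)$. Lemma \ref{lem:pack} gives disjoint translates of all members of $\mathcal T$ and $\mathcal U$ that avoid $B$. Process them one at a time.

The final path omits exactly $k$ vertices. No two are consecutive, because the two edges of length 1 at an omitted vertex both belong to the set that dropped it, or both belong to $E(B)$. The path has $n-1-k$ edges and agrees with $L$ in every length other than 1. Its list is therefore $L$. This proves Proposition \ref{prop:slack}. \qed

\section{Tight Divisor Inequalities}\label{sec:tight}

If the inequality for a small subgroup $H$ is nearly tight, then almost every coset of $H$ must be traversed in one piece. We will apply Proposition \ref{prop:slack} in $\Z_n/H$ and lift the result. This requires dividing the entries in $H$ into realizable lists, one for each coset, although Conjecture \ref{conj} is not known for $H$. With many cosets we can avoid this difficulty by staying within one exchange of a BLG vector.

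\begin{lem}\label{lem:split}
Fix $h\ge2$ and let $N\to\infty$. Let $x\in N\cdot P(h)$ be an integer vector with coordinate sum $N(h-1)-k$, where $k=o(N)$. For large $N$ there is a BLG vector $v$ of $\Z_h$, with last length $a$, such that $x+ke_a$ is a sum of $N$ realizable lists for $\Z_h$, at least $2k$ of which equal $v$.
\end{lem}

\begin{proof}
Write $x$ as a nonnegative combination of vertices of $P(h)$ with coefficients summing to $N$. A vertex that is not a BLG vector of the whole group has coordinate sum at most $h-2$. The coefficients of such vertices therefore total at most $k$. So some BLG vector $v$ of $\Z_h$ has coefficient $\Omega(N)$. Rounding down the coefficients of the BLG vectors of $\Z_h$, we can write $x$ as a sum of $N-r$ such vectors and an integer vector $y\in r\cdot P(h)$, where $r=O(k+1)$.

Let $v$ come from the chain $H_0<\dots<H_\ell$ and the lengths $a_1,\dots,a_\ell=a$. Put $z=y-rv$. Then $z_b\ge0$ unless $b$ is one of the $a_i$. Since $v$ is tight for every $H_i$, we have $z(H_i)\le0$. Also $z(H_\ell)=-k$. It follows that
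\begin{equation}\label{eq:exch}
z+ke_a=\sum_{i=1}^{\ell}\ \sum_{\substack{b\in H_i\setminus H_{i-1}\\ b\ne a_i}}z_b\,(e_b-e_{a_i})+\sum_{i=1}^{\ell-1}\bigl(-z(H_i)\bigr)(e_{a_{i+1}}-e_{a_i}),
\end{equation}
where $b$ runs over lengths. Indeed, both sides agree outside the coordinates $a_i$ and have the same sum on each $H_i$. So $z+ke_a$ is a sum of $O(r)$ \emph{exchanges} $e_b-e_{a_i}$, where $b\in H_i\setminus H_{i-1}$ or $b=a_{i+1}$.

Adding one such exchange to $v$ gives a realizable list. If $b\in H_i\setminus H_{i-1}$, let $s=|H_i/H_{i-1}|$ and write $b\equiv qa_i\pmod{H_{i-1}}$ with $1\le q<s$. Lift the path
\[(q-1)a_i,\ \dots,\ a_i,\ 0,\ qa_i,\ \dots,\ (s-1)a_i\]
to $H_i$, labelling the edge from $0$ to $qa_i$ by $b$. If $b=a_{i+1}$, let $s=|H_{i+1}/H_i|$. Lift the path $b,2b,\dots,(s-1)b$ to $H_{i+1}$, and cover $H_i$ by a detour from $H_i+b$ as in Lemma \ref{lem:detour}. In either case we have changed the BLG vector of a subgroup in the chain by the given exchange. Continue lifting up the chain, using the changed path in one coset and BLG paths in the others.

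Thus $x+ke_a$ is a sum of $N$ BLG vectors, $\Omega(N)$ of them equal to $v$, and $o(N)$ exchanges. Add each exchange to a different copy of $v$.
\end{proof}

We can now prove the exact theorem.

\begin{proof}[Proof (of Theorem \ref{thm:exact})]
Suppose the theorem fails for some $\eps>0$. Then there is a sequence of unrealizable admissible lists $t$ with $n\to\infty$, each having at least $\eps n$ ones and at least $\eps n$ $K_n$-minor entries, where $K_n\to\infty$.

Pass to a subsequence on which each fixed $h$ divides either all large $n$ or no large $n$. In the first case we also require that $t(H)/n$ converges for the subgroup $H$ of order $h$. Call $H$ \emph{tight} if the limit is $1-1/h$. The trivial subgroup is tight. Every tight subgroup has order at most $1/\eps$, because it misses the ones. Let $H$ be a tight subgroup of largest order $h$. Put $N=n/h$ and write $t(H)=N(h-1)-k$, so that $0\le k=o(N)$. If $h=1$, then $k=0$.

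There are $N-1+k$ entries outside $H$. Set aside $2k$ ones and reduce the rest modulo $H$. This gives a list $\bar t$ of $N-1-k$ lengths of $\Z_N$. It satisfies condition (i) of Proposition \ref{prop:slack}, because a length whose reduction is $K$-major in $\Z_N$ is $Kh$-major in $\Z_n$.

It also satisfies condition (ii), with a smaller $\eps$. Consider a proper subgroup $H'/H$ of order $s\ge2$. If $s\ge2/\eps$, the ones give $\bar t(H'/H)\le(1-\eps)N\le(1-\eps/2)(N-N/s)$. For each of the finitely many smaller $s$, the subgroup $H'$ is not tight, so
\[\lim\frac{\bar t(H'/H)}{N}<h\left(\Bigl(1-\frac1{hs}\Bigr)-\Bigl(1-\frac1h\Bigr)\right)=1-\frac1s.\]

For infinitely many $n$, Proposition \ref{prop:slack} now gives a path in $\Z_n/H$ with list $\bar t$. If $h=1$, this is already a contradiction. Otherwise the path omits $k$ cosets, and for each omitted coset $y$ it contains $y-1$.

By \eqref{eq:div}, the entries of $t$ in $H$ form a vector $x\in N\cdot P(h)$. Apply Lemma \ref{lem:split} and assign its $N$ lists to the $N$ cosets, giving $v$ to each omitted coset $y$ and to each corresponding $y-1$. Cover each such pair of cosets by the detour of Lemma \ref{lem:detour} with $b=1$, with both ends in $y-1$. Cover every other coset by a path that realizes its assigned list. These paths have total list
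\[(x+ke_a)-ke_a+2ke_1=x+2ke_1.\]
Label the edges of the quotient path by the entries from which they were reduced, and apply Lemma \ref{lem:lift}. The result is a Hamiltonian path of $\Z_n$ with list $t$, a contradiction.
\end{proof}

\section{Conclusions}

The number of vertices of $EL(n)$ depends strongly on the factorization of $n$ \cite{Gut}. Up to an error of $o(n)$, however, the factorization affects the lists of paths and tours only through the divisor inequalities. In particular, any counterexample to the Buratti-Horak-Rosa conjecture can be repaired by changing $o(n)$ entries. It would be interesting to know whether $n^{1-c}$ changes always suffice for some $c>0$, and whether Theorem \ref{thm:exact} holds for all large $n$ without the assumption on minor entries.

\end{document}
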